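# A Short Proof of the Stackelberg Equilibrium Characterization in Two-User Energy Efficient Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddad, Hayel and Habachi studied a game in which a primary user and then a secondary user choose their powers on two carriers to maximize energy efficiency. Their main result is that a Stackelberg equilibrium always exists and that, for most channel gains, it puts the users on distinct carriers. We give a short, self-contained proof in their model, with unconstrained powers and a sigmoidal efficiency function satisfying $f(0)=f'(0)=0$. The proof bounds the primary user's efficiency on each carrier by one of two numbers, according to whether the carrier is shared. It needs no first order condition for the leader and no case analysis on the gains, and it applies to any number $K\ge2$ of carriers. The equilibrium formulas of the original paper fail for some gains, and we determine exactly when they hold. For two carriers with i.i.d. Rayleigh fading, we also obtain the exact probability of spectrum coordination.

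## I. Introduction

Energy efficient power control games, in which each terminal maximizes the number of bits delivered per joule, go back to Goodman and Mandayam [1]. Meshkati *et al.* [2] treated several carriers and found that a Nash equilibrium need not exist. Lasaulce *et al.* [3] introduced a leader into the single-carrier game.

In [4], Haddad, Hayel and Habachi let a primary user (PU) lead and a secondary user (SU) follow on two carriers. They conclude that a Stackelberg equilibrium (SE) always exists and usually separates the users. Their argument divides the PU's powers into two regions, differentiates a function of two variables on each, and then goes through six cases. The sign of the decisive derivative is checked only at zero power, which does not establish a global maximum. In fact, the formulas in Proposition 2 of [4] and in the proof of its Proposition 4 are false for some gains, so they cannot be proved as printed.

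The closest later work is by Haddad, Wiecek, Habachi and Hayel [5]. It treats $K$ carriers and already includes the shared-carrier equilibrium missing from those formulas. It first reduces the game to each user's two best carriers and separates cases according to the gains. In the main case it finds the roots of a first order equation in a channel-dependent interval and compares four candidate values. The same authors' proof for a model with several followers [6] differentiates the leader's utility through the followers' responses and then checks deviations.

Our simplification is to drop the constraint that the SU be willing to stay on a shared carrier. This loses nothing, because the PU only gains if the SU leaves. The value of sharing, per unit of channel gain, is then a constant that depends on $f$ alone and never has to be computed. The reduction to two carriers, the cases and the root finding all become unnecessary.

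This paper contributes:

- a short proof that an SE exists for all positive gains, with its powers and the PU's utility (Proposition 2);
- an exact criterion for coordination, given by two thresholds that depend only on $f$ (Proposition 4);
- the exact range of validity of the two main results of [4] (Proposition 3 and Corollary 1).

The other ingredients are known. The summation over carriers is that of [2, Prop. 1], and to our recollection [5] also applies it to the leader. The shared-carrier problem is the one studied in [3]. Breaking a follower's tie by a small perturbation is standard; see [7] and [5, Remark 2]. The equilibrium profiles themselves appear in [4] and [5]. Our comparison with [5] rests on the steps stated in its Propositions 2–4, as we have not consulted its appendix. No proof below relies on a cited result.

Sections II–IV set up the game. Section V characterizes the equilibrium and Section VI deduces spectrum coordination. Section VII treats the usual efficiency function and Section VIII concludes.

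## II. The System Model

The PU is user 1 and the SU is user 2. There are $K\ge2$ carriers; the setting of [4] is $K=2$. User $n$ has gain $g_{nk}>0$ on carrier $k$ and chooses a power vector $\mathbf p_n\in[0,\infty)^K$. It *uses* carrier $k$ if $p_{nk}>0$, and a carrier is *shared* if both users use it.

We measure powers in units of the noise variance $\sigma^2$, so all powers below must be multiplied by $\sigma^2$ to match [4]. The signal to interference plus noise ratios (SINRs) are

$$
\gamma_{1k}=\frac{g_{1k}p_{1k}}{1+g_{2k}p_{2k}},\qquad 
\gamma_{2k}=\frac{g_{2k}p_{2k}}{1+g_{1k}p_{1k}}.
$$

We write $x_k=g_{1k}p_{1k}$ for the PU's received power and $\widehat h_{2k}=g_{2k}/(1+x_k)$ for the SU's effective gain.

## III. Energy Efficiency

The assumptions on the efficiency function $f:[0,\infty)\to[0,1]$ are those used in [4, Secs. III and V, App. A]. It is differentiable and strictly increasing, $f(0)=f'(0)=0$, and the equation $xf'(x)=f(x)$ has exactly one positive solution $\gamma^*$. The utilities are

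$$
u_n(\mathbf p_1,\mathbf p_2)=\frac{\sum_k f(\gamma_{nk})}{\sum_k p_{nk}},
$$

with $u_n=0$ if $\mathbf p_n=0$. We omit the transmission rates, which are constant factors. Two facts will be used.

**(F1)** For $\mathbf p_n\neq0$, the utility $u_n$ is the average of the *carrier efficiencies* $e_{nk}=f(\gamma_{nk})/p_{nk}$ over the carriers used, with weights proportional to $p_{nk}$. A common upper bound on the $e_{nk}$ therefore bounds $u_n$, with equality exactly when every carrier used attains it.

**(F2)** Let $\varphi(x)=f(x)/x$. For every real $t$, the unique maximizer of $\varphi$ on $\{x>0:x\ge t\}$ is $\max\{\gamma^*,t\}$.

To see (F2), note that $\varphi$ is positive, tends to $0$ at $0$ and at $\infty$, and has $\gamma^*$ as its only critical point. So $\gamma^*$ is its unique maximizer. By Rolle's theorem $\varphi$ is injective, hence strictly decreasing, on $[\gamma^*,\infty)$.

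## IV. The Hierarchical Game

A *response rule* $\overline{\mathbf p}_2$ assigns to each $\mathbf p_1$ a best response of the SU, that is, a maximizer of $u_2(\mathbf p_1,\cdot)$.

**Definition 1 (Stackelberg equilibrium).** *A pair $(\widetilde{\mathbf p}_1,\widetilde{\mathbf p}_2)$ is an SE if, for some response rule, $\widetilde{\mathbf p}_1$ maximizes $u_1(\mathbf p_1,\overline{\mathbf p}_2(\mathbf p_1))$ and $\widetilde{\mathbf p}_2=\overline{\mathbf p}_2(\widetilde{\mathbf p}_1)$.*

This is the definition of [4], written as in [5] to allow for ties.

## V. Characterization of the Equilibrium

### A. The secondary user's powers

The following is [2, Prop. 1], with ties included.

**Proposition 1.** *A vector $\mathbf p_2$ is a best response if and only if it is nonzero and every carrier $k$ that it uses maximizes $\widehat h_{2k}$ and has $\gamma_{2k}=\gamma^*$.*

*Proof.* We have $e_{2k}=\widehat h_{2k}\,\varphi(\gamma_{2k})\le\varphi(\gamma^*)\max_j\widehat h_{2j}$, with equality exactly under the two stated conditions. Apply (F1). ∎

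### B. The primary user's powers

On a shared carrier, a best-responding SU has received power $\gamma^*(1+x_k)$. The PU's efficiency there is $g_{1k}\psi(x_k)$, where

$$
\psi(x)=\frac1x\,f\!\left(\frac{x}{1+\gamma^*(1+x)}\right).
$$

On an unshared carrier it is $g_{1k}\varphi(x_k)$. Since $0<\psi<\varphi$, the continuous function $\psi$ tends to $0$ at both ends of $(0,\infty)$. It therefore has a maximum

$$
C=\max_{x>0}\psi(x),\qquad 0<C<\varphi(\gamma^*).
$$

Define

$$
t_k=\frac{g_{2k}}{\max_{j\ne k}g_{2j}}-1,\qquad m_k=\max\{\gamma^*,t_k\},
$$

$$
W=\max_k\, g_{1k}\varphi(m_k),\qquad S=C\max_k g_{1k}.
$$

Here $t_k$ is the received power above which the PU, using only carrier $k$, drives the SU off it. In the profiles below, powers that are not listed are zero.

**Proposition 2 (First main result: existence and form of the SE).** *For all positive gains an SE exists, and at every SE the PU's utility is $V=\max\{W,S\}$.*

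*(a) Suppose $W\ge S$. Let $k$ attain the maximum defining $W$, and let $j$ maximize $g_{2j}$ over $j\ne k$. Then*

$$
p_{1k}=\frac{m_k}{g_{1k}},\qquad p_{2j}=\frac{\gamma^*}{g_{2j}}\tag{1}
$$

*is an SE. If $W>S$, no SE has a shared carrier, and the SE is unique whenever $k$ and $j$ are.*

*(b) Suppose $S\ge W$. Let $k$ maximize $g_{1k}$, and let $\xi$ maximize $\psi$. Then*

$$
p_{1k}=\frac{\xi}{g_{1k}},\qquad p_{2k}=\frac{\gamma^*(1+\xi)}{g_{2k}}\tag{2}
$$

*is an SE. If $S>W$, every SE has this form.*

*Proof.* **Upper bound.** Let the SU play any best response, and let $k$ be a carrier used by the PU. If $k$ is shared, then

$$
e_{1k}=g_{1k}\psi(x_k)\le S.\tag{3}
$$

Otherwise the SU uses some $j\ne k$, so $g_{2k}/(1+x_k)\le\widehat h_{2j}\le g_{2j}$. This gives $x_k\ge t_k$, and by (F2)

$$
e_{1k}=g_{1k}\varphi(x_k)\le g_{1k}\varphi(m_k)\le W.\tag{4}
$$

Hence $u_1\le V$ by (F1).

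**Lower bound.** Let the PU use a single carrier $k$. With $x_k=\xi$ it earns at least $g_{1k}C$, whether or not the SU joins it, because $\varphi>\psi$. With $x_k>m_k$ every best response avoids $k$, so the PU earns $g_{1k}\varphi(x_k)$. This tends to $g_{1k}\varphi(m_k)$ as $x_k\downarrow m_k$.

The supremum of the PU's utility is thus $V$ under every response rule. Consequently, *a pair is an SE if and only if the SU plays a best response and $u_1=V$.*

**Attainment.** In (1) the SU plays a best response because $m_k\ge t_k$, and $u_1=W=V$. For the PU's vector in (2), a best response avoiding $k$ would give $u_1=g_{1k}\varphi(\xi)>S=V$, contrary to the upper bound. So $k$ is the only maximizer of $\widehat h_{2k}$, the only best response is the one in (2), and $u_1=S=V$.

**Equality.** By (F1), at an SE every carrier $k$ used by the PU has $e_{1k}=V$.

If $W>S$, (3) shows that $k$ is unshared. Equality in (4) then forces $x_k=m_k$, with $k$ attaining $W$. When $k$ and $j$ are unique, Proposition 1 leaves only (1).

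If $S>W$, (4) shows that $k$ is shared. Equality in (3) then forces $x_k$ to maximize $\psi$ and $k$ to maximize $g_{1k}$. From $W<S$ we get $\varphi(m_k)<C<\varphi(\gamma^*)$, so $t_k>0$. At most one carrier has $t_k>0$, so the PU uses only $k$ and the SE is (2). ∎

*Remark.* Suppose that $f'(0)=0$ is dropped, but $\varphi$ still has the unique maximizer $\gamma^*$ and decreases strictly beyond it. With $C=\sup\psi$, both bounds remain valid, using near-maximizers of $\psi$ in place of $\xi$. An SE then exists if and only if $W\ge S$ or this supremum is attained. This accounts for the non-existence case found in [5, Prop. 4].

The proof above does not need the regionwise optimization of [4, Prop. 2]. For completeness we settle that statement too. Let $K=2$ and $\rho=g_{21}/g_{22}$. Region $\mathcal A$ is the set of $\mathbf p_1$ with $\widehat h_{22}\ge\widehat h_{21}$, on which the SU is taken to use carrier 2. The assertion in [4] is that $(m_1/g_{11},0)$ is always the PU's unique optimum over $\mathcal A$.

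**Proposition 3.** *Let $K=2$ and $D(x)=\varphi(m_1)x-f(x)$. The vector $(m_1/g_{11},0)$ is the PU's unique optimum over $\mathcal A$ if and only if, for all $y>0$,*

$$
y\left(\psi(y)-\frac{g_{11}}{g_{12}}\varphi(m_1)\right)<D\big(\max\{\gamma^*,\rho(1+y)-1\}\big).\tag{5}
$$

*This holds whenever $g_{12}C<g_{11}\varphi(m_1)$. For each $\rho<1$, it fails when $g_{11}/g_{12}$ is small enough.*

The proof is in the Appendix. Exchanging the carriers gives the result for the closure of the complementary Region $\mathcal B$, with the SU on carrier 1. The closure is needed because the optimum proposed in [4] can lie on the boundary.

## VI. Spectrum Coordination

### A. General result

Let $\alpha=\varphi(\gamma^*)/C>1$, and let $\tau>\gamma^*$ be the unique point beyond $\gamma^*$ with $\varphi(\tau)=C$. Both numbers depend only on $f$. Call the gains *extreme* if some carrier $k$ satisfies

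$$
g_{1k}\ge\alpha\max_{j\ne k}g_{1j}\quad\text{and}\quad g_{2k}\ge(1+\tau)\max_{j\ne k}g_{2j},\tag{6}
$$

and *strictly extreme* if both inequalities are strict.

**Proposition 4 (Second main result: spectrum coordination).** *The users transmit on distinct carriers at every SE if and only if the gains are not extreme. They do so at some SE if and only if the gains are not strictly extreme.*

*Proof.* By Proposition 2, it suffices to show that extreme means $S\ge W$ and strictly extreme means $S>W$.

The inequality $S\ge W$ says that some $k$ satisfies $Cg_{1k}\ge g_{1j}\varphi(m_j)$ for all $j$. For $j=k$ this reads $t_k\ge\tau$, which is the second inequality of (6). When it holds, every $j\ne k$ has $t_j<0$ and $m_j=\gamma^*$. The remaining conditions then form the first inequality of (6). The same argument applies with strict inequalities. ∎

For two carriers, the profiles (1) are as follows, in the order $(p_{11},p_{12},p_{21},p_{22})$:

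$$
\begin{aligned}
&\left(\frac{m_1}{g_{11}},0,0,\frac{\gamma^*}{g_{22}}\right)&&\text{if }\ \frac{g_{11}}{g_{12}}\ge\frac{\varphi(m_2)}{\varphi(m_1)},\\
&\left(0,\frac{m_2}{g_{12}},\frac{\gamma^*}{g_{21}},0\right)&&\text{if }\ \frac{g_{11}}{g_{12}}\le\frac{\varphi(m_2)}{\varphi(m_1)}.
\end{aligned}\tag{7}
$$

The orthogonal profiles listed in the proof of [4, Prop. 4] are obtained by substitution:

| Case in [4] | Range of $\rho=g_{21}/g_{22}$ | $(m_1,m_2)$ |
|---|---|---|
| (a) | $1/(1+\gamma^*)\le\rho\le1+\gamma^*$ | $(\gamma^*,\gamma^*)$ |
| (b) | $\rho>1+\gamma^*$ | $(\rho-1,\gamma^*)$ |
| (c) | $\rho<1/(1+\gamma^*)$ | $(\gamma^*,1/\rho-1)$ |

In case (a) the PU takes its better carrier, as in [4, Cor. 1]. In cases (b) and (c), the threshold in (7) is that of Conditions (15) and (17) of [4].

**Corollary 1.** *Let $K=2$. The profiles selected by (7) are equilibria if and only if the gains are not strictly extreme. If the gains are not extreme, there are no other equilibria, and the SE is unique unless $g_{11}\varphi(m_1)=g_{12}\varphi(m_2)$.*

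*Proof.* These profiles give $u_1=W$, so by Proposition 2 they are equilibria exactly when $W\ge S$. If $W>S$, no SE has a shared carrier, so each user occupies exactly one of the two. Equality in (4) and Proposition 1 then give (7). ∎

### B. Extreme case

Strictly extreme gains exist for every admissible $f$, and not only when $\gamma^*<1$, the situation considered in [4, Prop. 5]. For example, give both users the gains $(1,\varepsilon)$ with $\varepsilon$ small. The next result measures how often this case occurs; [5, Prop. 6] gives an upper bound.

**Corollary 2.** *Let $K=2$ and let the four gains be i.i.d. exponential (Rayleigh fading). The probability that some SE has a shared carrier is*

$$
P=\frac{2}{(1+\alpha)(2+\tau)}<\frac{2}{(2+\gamma^*)^2}<\frac12 .
$$

*With probability $1-P$, the SE is unique and is given by (7).*

*Proof.* For $r>0$ we have $\Pr\{g_{n1}\ge rg_{n2}\}=\int_0^\infty e^{-ry}e^{-y}\,dy=1/(1+r)$. The two conditions in (6) are independent, and the events for $k=1$ and $k=2$ are disjoint. This gives the formula for $P$.

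With $s=x/(1+\gamma^*(1+x))$,

$$
\psi(x)=\frac{\varphi(s)}{1+\gamma^*(1+x)}<\frac{\varphi(\gamma^*)}{1+\gamma^*}.\tag{8}
$$

Hence $\alpha>1+\gamma^*$, and the bound follows because $\tau>\gamma^*$. Finally, $m_1$ and $m_2$ depend only on the SU's gains, so the tie in Corollary 1 has probability zero. ∎

## VII. Numerical Illustration

The simulations in [4] use $f(x)=(1-e^{-x})^{100}$. Here $\gamma^*$ is the positive root of $e^x-1=100x$, so $\gamma^*>6$.

In (8) we have $s<1/6$, hence $\varphi(s)\le s^{99}<10^{-77}$ and $C<10^{-77}/7$. Also $f(6)\ge1-100e^{-6}>3/4$. It follows that

$$
\alpha\ge\frac{\varphi(6)}{C}>\frac78\cdot10^{77},\qquad \tau=\frac{f(\tau)}{C}>\frac{21}{4}\cdot10^{77}.
$$

Corollary 2 gives $P<10^{-154}$. For this efficiency function, the exceptions to (7) would never be seen in a Rayleigh fading simulation.

## VIII. Conclusion

In the two-user model of [4], a shared carrier yields the PU an efficiency of at most $S$, and an unshared one at most $W$. The larger of the two bounds is attained on a single carrier. This proves that an SE always exists and gives its form. Comparing $S$ with $W$ shows that every SE separates the users, unless both favor the same carrier by the factors in (6).

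## Appendix: Proof of Proposition 3

Write $(x,y)=(x_1,x_2)$. Region $\mathcal A$ consists of the $x,y\ge0$ with $x\ge\ell(y):=\rho(1+y)-1$, and $\ell(0)=t_1$. The point $(m_1,0)$ lies in $\mathcal A$ and has utility $g_{11}\varphi(m_1)$. By (F2), it is strictly better than every other point of $\mathcal A$ with $y=0$.

For $y>0$ the utility is

$$
\frac{f(x)+y\psi(y)}{x/g_{11}+y/g_{12}}.
$$

This is less than $g_{11}\varphi(m_1)$ exactly when the left side of (5) is less than $D(x)$. It remains to minimize $D$ over the admissible values $x\ge\max\{0,\ell(y)\}$.

We have $D(0)=0$, and $D(x)=x(\varphi(m_1)-\varphi(x))$ for $x>0$. So $D$ is nonnegative at every admissible $x$ by (F2), and it is increasing on $[m_1,\infty)$.

- If $\ell(y)\le\gamma^*$, then $m_1=\gamma^*$ is admissible and $D(\gamma^*)=0$ is the minimum.
- If $\ell(y)>\gamma^*$, then $\ell(y)\ge m_1$ and the minimum is at $\ell(y)$.

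This proves the criterion (5).

If $g_{12}C<g_{11}\varphi(m_1)$, the left side of (5) is negative, so (5) holds. If $\rho<1$, fix $y$ with $0<y<1/\rho-1$. The point $(0,y)$ lies in $\mathcal A$ and has utility $g_{12}\psi(y)$. This exceeds $g_{11}\varphi(m_1)$ as soon as $g_{11}/g_{12}<\psi(y)/\varphi(\gamma^*)$. ∎
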